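\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{cite}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\grad}{grad}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\Exp}{Exp}
\DeclareMathOperator{\cost}{cost}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ba}{\bm{a}}
\newcommand{\bc}{\bm{c}}
\newcommand{\be}{\bm{e}}
\newcommand{\bq}{\bm{q}}
\newcommand{\bs}{\bm{s}}
\newcommand{\bt}{\bm{t}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bz}{\bm{z}}
\newcommand{\bmu}{\bm{\mu}}
\newcommand{\bxi}{\bm{\xi}}
\newcommand{\bC}{\bm{C}}
\newcommand{\bI}{\bm{I}}
\newcommand{\bP}{\bm{P}}
\newcommand{\bX}{\bm{X}}
\newcommand{\Ccal}{\mathcal{C}}
\newcommand{\Mcal}{\mathcal{M}}
\newcommand{\Ycal}{\mathcal{Y}}
\newcommand{\fv}{f_{\rm vol}}
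\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle #1, #2\rangle}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{An Exact Riemannian Formulation of K-Means Clustering\\ with a Worst-Case Landscape Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Riemannian formulations of K-means can be made exact, but exactness says nothing about the points that local algorithms return. In this paper, we give an exact formulation with a guarantee at every local minimizer, on every dataset. A point of a Stiefel manifold defines a volume-sampling distribution over candidate centers, and we minimize the expected K-means cost plus a difference-of-convex (DC) penalty. The model is exact for every penalty parameter $\tau>0$. For $K\geq2$ clusters, we prove that each second-order critical point selects exactly $K$ centers, whose cost is at most $14\,\OPT+26K\tau$. The factor $14$ cannot be lowered below $12$. The main step is a new analysis of single-swap local search. It improves the known approximation bound from $25$ to $13$ when any point may become a center, and from about $26.6$ to $14$ when only samples may. For a suitable $\tau$, a Riemannian descent method reaches a $(14+\nu)$-approximation in a number of iterations polynomial in the sample size, $1/\nu$, and the ratio of the squared data diameter to $\OPT$.
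\end{abstract}

\section{Introduction}
Given $n$ samples, K-means asks for $K$ centers that minimize the total squared distance from the samples to their nearest centers. The problem is NP-hard \cite{aloise}, and in practice it is solved by local methods. The fixed points of Lloyd's algorithm \cite{lloyd} can be arbitrarily worse than the optimum \cite{kanungo}. K-means++ seeding repairs this only up to a factor of order $\log K$ \cite{arthur}.

Several works have turned to Riemannian optimization in search of better solutions. The works \cite{carson,huang} relaxed the normalized cluster indicator matrix to a compact manifold and added a quadratic or an $\ell_1$ penalty. The work \cite{xu2026dc} used a difference-of-convex (DC) penalty on the same manifold, proved through an error bound that it is exact above a finite threshold, and reported good solutions for large $K$. However, the feasible set of that model is finite. Above the threshold, the same error bound therefore makes \emph{every} partition a local minimizer, whatever its cost. For nonnegative low-rank models, the work \cite{zhuang} proved local convergence on separated Gaussian mixtures. The work \cite{xu2025second} computes second-order critical points and takes their near-optimality on such mixtures as an assumption. None of these works bounds the cost of an arbitrary local minimizer. We therefore ask: \emph{can a Riemannian formulation of K-means be exact and, on every dataset, have only local minimizers within a constant factor of the optimum?}

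A poor clustering typically has a spare center in one region and lacks a center in another. To escape, a formulation must transfer a center between distant regions without passing through points of high cost. We achieve this by reading a matrix with orthonormal columns as a probability distribution over sets of centers. This distribution is known as volume sampling, or a projection determinantal process \cite{deshpande,lyons}, and determinantal processes have been used for seeding \cite{agarwal}. Here, the distribution itself is the optimization variable, in the spirit of the multilinear extension of a set function \cite{calinescu}. Exchanging one center for another then becomes a geodesic, and a profitable exchange becomes negative curvature.

The landscape is thus governed by single-swap local search. The work \cite{kanungo} proved that centers which no single swap can improve are within a factor $25$ of the optimum. It also obtained the factor $9+\epsilon$ by swapping $\mathcal O(1/\epsilon)$ centers at once, and showed that $9$ is a lower bound. When only samples may be swapped in, the single-swap factor obtained in \cite{beretta} is about $26.6$. To our knowledge, these are the best known single-swap bounds. Both analyses reassign samples through the center nearest to each optimal centroid. We gain by also using the second nearest center. Second nearest centers appear in the work \cite{cohenaddad} on $k$-median as well, where they are used to modify the search objective.

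\emph{The main contributions of this paper are an exact Riemannian formulation of K-means with a worst-case guarantee at all second-order critical points, and a sharper analysis of single swaps that locates its constant between $12$ and $14$.} For $K\geq2$ and any penalty parameter $\tau>0$, each such point has cost at most $14\,\OPT+26K\tau$, where $\OPT$ is the optimal K-means cost. No separation, balance, or distributional assumption is needed. The same analysis lowers the two single-swap factors above to $13$ and $14$. The guarantee extends to approximate critical points with a slightly larger additive term, so it applies to any solver that finds them accurately enough.

These results have two limitations. Our objective is defined on a Stiefel manifold rather than on the manifold of \cite{xu2026dc}, and evaluating it takes about $n^2$ determinants of order $K$. Also, methods based on linear programming rounding or dual fitting achieve smaller approximation ratios \cite{byrka,anand}, although they do not address local minimizers.

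\section{K-Means and Its Volume-Sampling Formulation}
In this section, we first express K-means through volume sampling and then add a DC penalty that is exact for every positive parameter.

\subsection{K-Means Formulation}
Let $\ba_1,\ba_2,\ldots,\ba_n\in\R^d$ be the samples, and assume throughout that $n\geq K\geq2$. We write $[n]:=\{1,2,\ldots,n\}$, use $\norm{\cdot}$ for the Euclidean or Frobenius norm, and denote the standard basis vectors by $\be_j$. The \emph{cost} of centers $\bs_1,\ldots,\bs_K\in\R^d$ is $\sum_{i}\min_{l}\norm{\ba_i-\bs_l}^2$. Its minimum $\OPT$ is attained by the centroids of a partition of $[n]$ into $K$ nonempty clusters.

We use $N:=n+K$ candidate centers. The first $n$ are the samples, $\bz_j:=\ba_j$. The other $K$ are movable, $\bz_{n+l}:=\bc_l$, where $\bC=[\bc_1,\ldots,\bc_K]^\top\in\R^{K\times d}$ is a variable. For $S\subseteq[N]$ with $|S|=K$, let
\[
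 \cost_{\bC}(S):=\sum_{i=1}^n\min_{j\in S}\norm{\ba_i-\bz_j}^2 .
\]
Let $\Mcal:=\{\bX\in\R^{N\times K}\mid\bX^\top\bX=\bI_K\}$ be the Stiefel manifold. For $\bX\in\Mcal$, we denote its $j$-th row by $\bx_j^\top$ and its submatrix with rows in $S$ by $\bX_S$. By the Cauchy--Binet formula, the numbers $\det(\bX_S)^2$ with $|S|=K$ sum to one. A random set $S$ drawn with these probabilities satisfies
\begin{equation}\label{eq:void}
 \Pr(S\cap B=\emptyset)=\det\Big(\bI_K-\sum_{j\in B}\bx_j\bx_j^\top\Big)\qquad\text{for all }B\subseteq[N],
\end{equation}
by the same formula applied to the rows outside $B$. Taking $|B|=1$ and $|B|=2$ gives, for $j\neq k$,
\begin{equation}\label{eq:marginals}
 \Pr(j\in S)=p_j:=\norm{\bx_j}^2,\qquad \Pr(j,k\in S)=p_jp_k-\ip{\bx_j}{\bx_k}^2 .
\end{equation}
Our objective is the expected cost
\begin{equation}\label{eq:fvol}
 \fv(\bX,\bC):=\sum_{|S|=K}\det(\bX_S)^2\cost_{\bC}(S).
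\end{equation}

Although \eqref{eq:fvol} has exponentially many terms, it has a short closed form. For each sample $i$, sort the candidates by their squared distances $d_{i,1}\leq\cdots\leq d_{i,N}$ to $\ba_i$. Let $B_{i,m}$ consist of the first $m$ of them, and set $d_{i,0}:=0$. Then \eqref{eq:void} yields
\begin{equation}\label{eq:closed}
 \fv(\bX,\bC)=\sum_{i=1}^n\sum_{m=0}^{N-1}(d_{i,m+1}-d_{i,m})\det\Big(\bI_K-\sum_{j\in B_{i,m}}\bx_j\bx_j^\top\Big).
\end{equation}
Thus, $\fv$ is a polynomial in $\bX$ whose value, gradient, and Hessian can be computed with polynomially many arithmetic operations.

\subsection{DC Penalty Reformulation}
Define the DC residual
\[
 r(\bX):=\norm{\bX}^2-\sum_{j=1}^N\norm{\bx_j}^4=\sum_{j=1}^Np_j(1-p_j),
\]
which is the classical concave penalty for binary variables \cite{raghavachari} applied to the $p_j$. On $\Mcal$, we have $p_j\in[0,1]$ and $\sum_jp_j=K$. Hence $0\leq r(\bX)\leq K$, and $r(\bX)=0$ if and only if $\bX$ has exactly $K$ nonzero rows. If $S$ indexes these rows, we say that $\bX$ \emph{selects} $S$, and then $\fv(\bX,\bC)=\cost_{\bC}(S)$. The proposed formulation is
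\begin{equation}\label{eq:model}
 \min_{\bX\in\Mcal,\ \bC\in\R^{K\times d}}\ \big\{\Psi(\bX,\bC):=\fv(\bX,\bC)+\tau\,r(\bX)\big\},
\end{equation}
where $\tau>0$ is the penalty parameter.

Both $\fv$ and $r$ are unchanged when $\bX$ is multiplied on the right by an orthogonal matrix. It therefore suffices to consider \emph{horizontal} directions $\bxi\in\R^{N\times K}$, namely those with $\bX^\top\bxi=\bm0$. If $\bxi=\bm U\bm\Sigma\bm W^\top$ is a thin singular value decomposition, the geodesic in this direction is \cite{edelman}
\begin{equation}\label{eq:geodesic}
 \Exp_{\bX}(t\bxi)=\big(\bX\bm W\cos(t\bm\Sigma)+\bm U\sin(t\bm\Sigma)\big)\bm W^\top .
\end{equation}
In particular, rotating one column of $\bX$ toward a unit vector orthogonal to all its columns gives a unit-speed horizontal geodesic.

\begin{lemma}[Row geodesics]\label{lem:row}
Let $\bX\in\Mcal$ and $p_j=\sin^2\theta_0$ with $\theta_0\in(0,\pi/2)$. There is a unit-speed horizontal geodesic $\bX(\theta)$ with $\bX(\theta_0)=\bX$ along which $p_j=\sin^2\theta$, and along which $\fv(\cdot,\bC)$ and all $p_k$ are affine functions of $p_j$. Moreover, $\Psi(\bX(\theta),\bC)=F(\sin^2\theta)$ for a quadratic polynomial $F$ with $F''\leq-2\tau$.
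\end{lemma}

\begin{proof}
After an orthogonal change of columns, row $j$ equals $(\sin\theta_0,0,\ldots,0)$. The first column is then $\sin\theta_0\,\be_j+\cos\theta_0\,\bv$ for a unit vector $\bv\perp\be_j$. The other columns are orthogonal to $\be_j$, and hence to $\bv$. Define $\bX(\theta)$ by replacing $\theta_0$ with $\theta$ in the first column. If $j\in S$, expansion along row $j$ shows that $\det(\bX(\theta)_S)$ is a constant multiple of $\sin\theta$. If $j\notin S$, it is a constant multiple of $\cos\theta$. So every probability $\det(\bX(\theta)_S)^2$ is affine in $p_j=\sin^2\theta$, and the same holds for $\fv$ and each $p_k$. The last claim follows from $r=K-p_j^2-\sum_{k\neq j}p_k^2$.
\end{proof}

\begin{theorem}[Exact penalization]\label{thm:exact}
From any $(\bX,\bC)$ with $\bX\in\Mcal$, at most $N$ moves along row geodesics lead to a point that selects a set $S$ with $\cost_{\bC}(S)\leq\fv(\bX,\bC)$. For every $\tau>0$, the optimal value of problem \eqref{eq:model} is $\OPT$, and its global minimizers are exactly the pairs in which $\bX$ selects an optimal set of K-means centers.
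\end{theorem}

\begin{proof}
We use the method of conditional expectations. If $p_j\in(0,1)$, follow the geodesic of Lemma~\ref{lem:row} to an endpoint $p_j\in\{0,1\}$ at which $\fv$ is no larger. Any $p_k$ already in $\{0,1\}$ stays fixed, because it is an affine function with values in $[0,1]$ that is extremal at an interior point. After at most $N$ moves, $r=0$.

Next, $\Psi\geq\fv\geq\OPT$, and $\Psi=\OPT$ holds exactly when $r(\bX)=0$ and the selected centers are optimal. This occurs when $\bC$ lists optimal centers and $\bX$ selects $\{n+1,\ldots,N\}$.
\end{proof}

\section{The Landscape of the Proposed Formulation}
In this section, we bound the cost at all second-order critical points of problem \eqref{eq:model} and show that the bound is nearly tight.

\subsection{Main Results}

\begin{definition}\label{def:soc}
Let $\epsilon\geq0$. A pair $(\bX,\bC)$ with $\bX\in\Mcal$ is called an $\epsilon$-second-order critical ($\epsilon$-SOC) point of \eqref{eq:model} if, for every horizontal $\bxi$ with $\norm{\bxi}=1$, the function $\varphi(t):=\Psi(\Exp_{\bX}(t\bxi),\bC)$ satisfies
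\[
 |\varphi'(0)|\leq\epsilon,\qquad \varphi''(0)\geq-\epsilon .
\]
\end{definition}

Here $\varphi'(0)=\ip{\grad\Psi}{\bxi}$ and $\varphi''(0)=\ip{\bxi}{\Hess\Psi[\bxi]}$, where the Riemannian gradient and Hessian are taken in $\bX$. No condition is placed on $\bC$. Every local minimizer of \eqref{eq:model} is a $0$-SOC point. To state the tolerance for approximate points, define
\begin{equation}\label{eq:tolerance}
 \Gamma:=\max\Big\{\tau,\ n\max_{i,j}\norm{\ba_i-\ba_j}^2\Big\},\qquad
 \epsilon_0:=\tau\Big(\frac{\tau}{4N\Gamma}\Big)^{3/2}.
\end{equation}

\begin{theorem}[Landscape guarantee]\label{thm:landscape}
Let $n\geq K\geq2$ and $\tau>0$. The following hold for every dataset.
\begin{enumerate}
\item[(a)] If $(\bX,\bC)$ is a $0$-SOC point, then $\bX$ selects a set $S$, and
\[
 \Psi(\bX,\bC)=\cost_{\bC}(S)\leq14\,\OPT+26K\tau .
\]
\item[(b)] If $(\bX,\bC)$ is an $\epsilon_0$-SOC point and all $\bc_l$ lie in the convex hull of the samples, then $S:=\{j\mid p_j>1/2\}$ has exactly $K$ elements and $\cost_{\bC}(S)\leq14\,\OPT+39K\tau$.
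\end{enumerate}
\end{theorem}

By Theorem~\ref{thm:exact}, the additive terms can be made arbitrarily small without losing exactness. The key ingredient is the following result on single swaps. Fix an optimal partition $\{\Ccal_1,\ldots,\Ccal_K\}$ with centroids $\bmu_o$ and cluster costs $\alpha_o:=\sum_{i\in\Ccal_o}\norm{\ba_i-\bmu_o}^2$, so that $\sum_o\alpha_o=\OPT$.

\begin{theorem}[Single-swap bound]\label{thm:swap}
Let $n\geq K\geq2$, $\rho\in[1,2]$, and $\eta\geq0$. Let $\Ycal\subseteq\R^d$ contain, for each $o\in[K]$, a point $\bm y_o$ with $\sum_{i\in\Ccal_o}\norm{\ba_i-\bm y_o}^2\leq\rho\alpha_o$. Suppose that replacing one of the centers $\bs_1,\ldots,\bs_K\in\R^d$ with a point of $\Ycal$ never lowers their cost by more than $\eta$. Then their cost is at most
\[
 (12+\rho)\,\OPT+13K\eta .
\]
\end{theorem}

For $\Ycal=\R^d$, we can take $\rho=1$. If $\Ycal$ is the set of samples, we can take $\rho=2$, because the average of $\sum_{i\in\Ccal_o}\norm{\ba_i-\ba_j}^2$ over $j\in\Ccal_o$ equals $2\alpha_o$. These two cases give the factors $13$ and $14$.

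\subsection{Analysis of Single Swaps}
We begin with a geometric inequality for one optimal cluster. Given the centers $\bs_1,\ldots,\bs_K$, let
\[
 \beta_o:=\sum_{i\in\Ccal_o}\min_l\norm{\ba_i-\bs_l}^2 .
\]
Fix $o$, and let $\bt_1$ and $\bt_2$ be the nearest and second nearest centers to $\bmu_o$. Centers with different indices count as different even if they coincide. For $k=1,2$, set
\begin{equation}\label{eq:R}
 D_k:=|\Ccal_o|\,\norm{\bt_k-\bmu_o}^2,\qquad
 R_k:=\sum_{i\in\Ccal_o}\norm{\ba_i-\bt_k}^2-\beta_o=\alpha_o+D_k-\beta_o .
\end{equation}
Thus, $R_k$ is the extra cost of sending all of $\Ccal_o$ to $\bt_k$, and $R_2\geq R_1\geq0$. The analysis in \cite{kanungo} bounds $R_1$ alone. The next lemma shows that $R_1$ must be smaller when $R_2$ is large.

\begin{lemma}[Two-center inequality]\label{lem:two}
If $R_1>2\alpha_o$, then $R_1R_2\leq\alpha_o\big(\sqrt{D_1}+\sqrt{D_2}\big)^2$.
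\end{lemma}

\begin{proof}
Translate so that $\bmu_o=\bm0$. Write $m=|\Ccal_o|$, $d_k=\norm{\bt_k}$, $\sigma=d_1+d_2$, and $\omega=d_2-d_1$. The hypothesis gives $D_1>\alpha_o$. Hence $d_1>0$ and $m\sigma^2\geq D_1+D_2+2D_1\geq R_1+R_2>0$. Define
\[
 \gamma:=\frac{m\sigma^2}{R_1+R_2}\geq1,\qquad
 \kappa:=\frac{(\gamma-1)\omega}{2},\qquad
 \bv:=\Big(1-\frac{\kappa}{d_1}\Big)\bt_1 .
\]
Then $\norm{\bt_1-\bv}=\kappa$, $\norm{\bv}=|\sigma-\gamma\omega|/2$, and $d_2+\kappa=(\sigma+\gamma\omega)/2$. We claim that every center $\bs$ and every $\bq\in\R^d$ satisfy
\begin{equation}\label{eq:pointwise}
 \norm{\bq-\bt_1}^2-\norm{\bq-\bs}^2+2\ip{\bq}{\bv}-\gamma\norm{\bq}^2\leq\norm{\bv}^2/\gamma .
\end{equation}
The maximum of the left side over $\bq$ is $d_1^2-\norm{\bs}^2+\norm{\bs-\bt_1+\bv}^2/\gamma$. This proves the claim for $\bs=\bt_1$. Any other center has $\norm{\bs}\geq d_2$, and the maximum is at most
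\[
 d_1^2-\norm{\bs}^2+(\norm{\bs}+\kappa)^2/\gamma .
\]
Since $\kappa\leq(\gamma-1)d_2$, this expression is nonincreasing in $\norm{\bs}$ on $[d_2,\infty)$. At $\norm{\bs}=d_2$, it equals $-\sigma\omega+(\sigma+\gamma\omega)^2/(4\gamma)=\norm{\bv}^2/\gamma$. This proves \eqref{eq:pointwise}.

Now sum \eqref{eq:pointwise} over $\bq=\ba_i$ with $i\in\Ccal_o$, taking $\bs$ to be a center nearest to $\ba_i$. These samples sum to zero, so $R_1\leq\gamma\alpha_o+m\norm{\bv}^2/\gamma$. From $m\sigma\omega=R_2-R_1$, we get $m\sigma(\sigma-\gamma\omega)=2\gamma R_1$, and therefore
\[
 \frac{m\norm{\bv}^2}{\gamma}=\frac{\gamma R_1^2}{m\sigma^2}=\frac{R_1^2}{R_1+R_2}.
\]
Thus, $R_1R_2\leq\gamma\alpha_o(R_1+R_2)=\alpha_om\sigma^2$, as required.
\end{proof}

We prove Theorem~\ref{thm:swap} by double counting. Each optimal cluster distributes weight among the current centers. We show that every center receives at least one unit, whereas a badly served cluster distributes less than one unit.

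\begin{proof}[Proof of Theorem~\ref{thm:swap}]
\emph{Step 1: Swap inequalities.} Assign each sample to a nearest center. Let $\ell_i\geq0$ be the difference between the second smallest and the smallest of the numbers $\norm{\ba_i-\bs_l}^2$, $l\in[K]$. Let $L_{lo}$ be the sum of $\ell_i$ over the samples of $\Ccal_o$ assigned to $\bs_l$, and set
\[
 g_o:=\beta_o-\rho\alpha_o-\eta .
\]
Replace $\bs_l$ with $\bm y_o$, send all of $\Ccal_o$ to $\bm y_o$, and send the other samples of $\bs_l$ to their second nearest centers. This shows that the swap changes the cost by at most $\rho\alpha_o-\beta_o+\sum_{o'\neq o}L_{lo'}$. The change is at least $-\eta$, so
\begin{equation}\label{eq:swap}
 \sum_{o'\neq o}L_{lo'}\geq g_o\qquad\text{for all }l,o\in[K].
\end{equation}
If all $g_o\leq0$, the theorem follows by summation. Otherwise, rescale all squared distances and $\eta$ so that $\max_og_o=1$.

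\emph{Step 2: The weight received by a center.} For $g\leq1$ and $L\geq0$, write $\bar L:=\min\{L,1\}$ and define
\[
 \psi_g(L):=\frac{\bar L}{\max\{1,\bar L+g\}} .
\]
If $g\leq0$, then $\psi_g(L)=\bar L$. If $g>0$, then $\psi_g(L)=\min\{\bar L,\bar L/(\bar L+g)\}$, which is at most $L/(L+g)$ and at most $1/(1+g)\leq1-g/2$. In both cases, $\psi_g$ is nondecreasing and
\begin{equation}\label{eq:psi}
 \psi_g(L)\leq L,\qquad \psi_g(L)\leq1-g/2 .
\end{equation}
Fix $l$ and put $\Lambda:=\sum_o\bar L_{lo}$. Since $g_o\leq1$, inequality \eqref{eq:swap} remains valid with $\bar L$ in place of $L$. Hence $\Lambda\geq\bar L_{lo}+g_o$ for all $o$, and in particular $\Lambda\geq1$. It follows that
\begin{equation}\label{eq:cover}
 \sum_{o=1}^K\psi_{g_o}(L_{lo})\geq\sum_{o=1}^K\frac{\bar L_{lo}}{\Lambda}=1 .
\end{equation}

\emph{Step 3: The weight distributed by a cluster.} Fix $o$, and abbreviate $g=g_o$, $\psi=\psi_g$, and $a=\alpha_o+\eta$. We prove that
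\begin{equation}\label{eq:pack}
 \sum_{l=1}^K\psi(L_{lo})\leq1-\frac g2+6a .
\end{equation}
Use the notation of \eqref{eq:R}, and let $l_1,l_2$ be the indices of $\bt_1,\bt_2$. A sample not assigned to $\bt_k$ has $\ell_i\leq\norm{\ba_i-\bt_k}^2-\min_l\norm{\ba_i-\bs_l}^2$. Hence $\sum_{l\neq l_k}L_{lo}\leq R_k$ for $k=1,2$. Put
\[
 \Delta:=R_2-R_1\geq0,\qquad x:=R_1-\sum_{l\notin\{l_1,l_2\}}L_{lo}.
\]
Then $0\leq L_{l_2o}\leq x$ and $L_{l_1o}\leq x+\Delta$. By \eqref{eq:psi}, the left side of \eqref{eq:pack} is at most $R_1-x+\psi(x)+\psi(x+\Delta)$. It thus suffices to show that $e\leq T_1+T_2$, where
\[
 e:=R_1-6a,\qquad T_1:=1-\frac g2-\psi(x+\Delta),\qquad T_2:=x-\psi(x).
\]
Both $T_1$ and $T_2$ are nonnegative by \eqref{eq:psi}, so we may assume that $e>0$.

We first bound $e$ from above. Lemma~\ref{lem:two} applies, and $D_k=R_k+\beta_o-\alpha_o\leq R_k+g+a$ because $\rho\leq2$. Therefore,
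\[
 R_1(R_1+\Delta)\leq2a(D_1+D_2)\leq2a(2R_1+\Delta+2g+2a).
\]
Substituting $R_1=6a+e$ and writing $y:=g-\Delta$, we obtain
\[
 8a^2+8ae+e(e+\Delta)\leq4ay .
\]
Hence $a>0$ and $0<y\leq g\leq1$. Since $8a^2+e(e+\Delta)\geq4a\sqrt{2e(e+\Delta)}$, it follows that $y-2e\geq\sqrt{2e(e+\Delta)}$. This gives $e\leq y/(2+\sqrt2)\leq0.3y$. After squaring, it also gives $y^2\geq e(2g+2y-2e)$. Thus,
\begin{equation}\label{eq:e}
 e\leq\frac{y^2}{2g+1.4y}.
\end{equation}

We next bound $T_1+T_2$ from below. Let $w:=\max\{x+g-1,0\}$, so that $w\leq x$. If $w>0$, then
\[
 T_2\geq x-\frac{x}{x+g}=\frac{wx}{x+g}\geq\frac{w^2}{w+g},
\]
and the bound $T_2\geq w^2/(w+g)$ is trivial if $w=0$. If $w\geq y$, then $T_2\geq y^2/(y+g)\geq e$ by \eqref{eq:e}.

Otherwise, let $u:=y-w$, so that $0<u\leq y\leq g$. We have $x+\Delta+g\leq1+w+\Delta=1+g-u$, and hence $\psi(x+\Delta)\leq1-g/(1+g-u)$. Using $g\leq1$, we get
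\[
 T_1\geq\frac g2\cdot\frac{1-(g-u)}{1+(g-u)}
 \geq\frac g2\cdot\frac{g-(g-u)}{g+(g-u)}
 =\frac{u^2}{4u-2u^2/g}.
\]
The Cauchy--Schwarz inequality and $u+w=y$ now yield
\[
 T_1+T_2\geq\frac{y^2}{g+y+3u-2u^2/g}\geq\frac{y^2}{2g+1.4y}\geq e .
\]
The middle inequality holds because $0.4u\leq0.4y$ and $2.6u-2u^2/g\leq0.845g$. This proves \eqref{eq:pack}.

\emph{Step 4: Counting.} Sum \eqref{eq:cover} over the $K$ centers and \eqref{eq:pack} over the $K$ clusters to get
\[
 K\leq K-\frac12\sum_og_o+6(\OPT+K\eta).
\]
Since $\sum_og_o=\sum_o\beta_o-\rho\,\OPT-K\eta$, the cost $\sum_o\beta_o$ is at most $(12+\rho)\OPT+13K\eta$.
\end{proof}

\subsection{From Critical Points to Swaps}

\begin{proof}[Proof of Theorem~\ref{thm:landscape}]
We treat both parts together, with $\epsilon=0$ in (a) and $\epsilon=\epsilon_0$ in (b). Let $\delta:=(\epsilon/\tau)^{2/3}$ and $H:=\max_{|S|=K}\cost_{\bC}(S)$. In (a), $\delta=0$. In (b), $H\leq\Gamma$, so \eqref{eq:tolerance} gives $N\delta\leq1/4$, $N\delta H\leq\tau/4$, and $\epsilon\leq\tau$.

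We first show that every $p_j$ is within $\delta$ of $0$ or $1$. Suppose that $p_j\in(0,1)$. With the notation of Lemma~\ref{lem:row}, put $\varphi(\theta):=F(\sin^2\theta)$ and $z:=\sin2\theta_0\in(0,1]$. The chain rule and Definition~\ref{def:soc} give
\[
 -3\epsilon\leq z\,\varphi''(\theta_0)-2\cos(2\theta_0)\,\varphi'(\theta_0)=z^3F''\leq-2\tau z^3 .
\]
Hence $\min\{p_j,1-p_j\}\leq2p_j(1-p_j)=z^2/2\leq\delta$. Let $S:=\{j\mid p_j>1/2\}$. Since $\sum_jp_j=K$ and $N\delta<1$, we have $|S|=K$. In (a), $\bX$ selects $S$. In both parts, a set drawn from $\bX$ differs from $S$ with probability at most $\sum_{i\notin S}p_i\leq N\delta$, so
\begin{equation}\label{eq:start}
 \fv(\bX,\bC)\geq\cost_{\bC}(S)-N\delta H .
\end{equation}

Now fix $j\in S$ and $k\notin S$, and let $S':=(S\setminus\{j\})\cup\{k\}$. With $\bP:=\bX\bX^\top$, define the unit vectors
\[
 \bu:=\frac{\bP\be_j}{\sqrt{p_j}},\qquad \bv:=\frac{(\bI_N-\bP)\be_k}{\sqrt{1-p_k}} .
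\]
After an orthogonal change of columns, $\bu$ is the first column of $\bX$. Let $\bX(t)$ be the geodesic that replaces it with $\bu\cos t+\bv\sin t$, and write $f(t):=\fv(\bX(t),\bC)$. Each minor of order $K$ is linear in $(\cos t,\sin t)$, so $f$ is a quadratic form in these two variables. Therefore,
\begin{equation}\label{eq:curvature}
 f''(0)=2\big(f(\pi/2)-f(0)\big).
\end{equation}
The squared row norms along this geodesic are $p_i(t)=p_i-u_i^2+(u_i\cos t+v_i\sin t)^2$. Since $u_j^2=p_j$ and $\sum_{i\neq k}v_i^2=p_k$, we have $\sum_{i\notin S'}p_i(\pi/2)\leq\sum_{i\notin S}p_i\leq N\delta$. Thus,
\begin{equation}\label{eq:end}
 f(\pi/2)\leq\cost_{\bC}(S')+N\delta H .
\end{equation}
The second derivative of $r(\bX(t))=K-\sum_ip_i(t)^2$ at $t=0$ is at most
\[
 -2\sum_ip_i\,p_i''(0)=4\sum_ip_i(u_i^2-v_i^2)\leq4 .
\]
Definition~\ref{def:soc} therefore implies $f''(0)\geq-4\tau-\epsilon$. Combining this with \eqref{eq:start}--\eqref{eq:end} gives
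\[
 \cost_{\bC}(S')\geq\cost_{\bC}(S)-\eta,\qquad \eta:=2\tau+\epsilon/2+2N\delta H .
\]
Every sample is a candidate, and swapping in a candidate that is already in $S$ cannot lower the cost. So Theorem~\ref{thm:swap} applies with $\rho=2$. Since $\eta=2\tau$ in (a) and $\eta\leq3\tau$ in (b), both bounds follow.
\end{proof}

\subsection{A Lower Bound}
Our example combines a periodic part, as in the grid construction of \cite{kanungo}, with isolated pairs of samples that use up its surplus of centers.

\begin{theorem}[Lower bound]\label{thm:lower}
For every $\nu>0$, there are a dataset in $\R^3$ and an integer $K$, with $\OPT>0$, such that problem \eqref{eq:model} has a local minimizer of value at least $(12-\nu)\OPT$ for every $\tau>0$. Its centers form a fixed point of Lloyd's algorithm, and no swap with a sample improves them.
\end{theorem}

\begin{proof}
Consider the diamond crystal with bond length $6$. Its sites are at mutual distance at least $6$. Each site has four bonds, whose unit directions have pairwise inner product $-1/3$. Take the $m$ bonds inside a large cube, and let $m'$ be the number of their endpoints, so that $m'/m\to1/2$ as the cube grows. On each of these bonds, place a sample at distance $1$ from each endpoint and a center at the midpoint. Then add $m-m'$ pairs of samples, far from the crystal and from each other. The two samples of a pair are at distance $8$, and we place a center at their midpoint.

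There are $K=2m-m'$ centers, and their cost is $8m+32(m-m')$. Another choice of $K$ centers consists of the $m'$ sites and the $2(m-m')$ paired samples, so $\OPT\leq2m$. Also, $\OPT>0$ because there are more than $K$ distinct samples. The ratio is at least $20-16m'/m$, which tends to $12$.

Consider a sample on a bond, at distance $1$ from its site. Its squared distance to its own center is $4$, and to the other centers on bonds at its site it is $12$. The midpoint of any remaining bond is at distance at least $\sqrt{36-9}$ from that site, and $(\sqrt{27}-1)^2>12$. Two samples at the same site have squared distance $8/3$, and two samples at different sites have squared distance at least $16$. We can now check all swaps.
\begin{itemize}
\item Swapping in a crystal sample saves at most $4+3(4-8/3)=8$, all at its own site. If a bond center leaves, one of its two samples lies at a different site and loses at least $12-4=8$.
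\item Swapping in a paired sample saves $16$. If a bond center leaves, its two samples lose at least $16$ in total. If the center of the same pair leaves, the other sample of the pair loses $48$.
\item Every remaining swap leaves a distant pair without a center, which increases the cost.
\end{itemize}
So no swap with a sample lowers the cost.

Let $\bC_0$ list these centers, and let $\bX_0$ select $S_0:=\{n+1,\ldots,N\}$. Each sample has a unique nearest center, and each center is the centroid of its samples. Hence $\bC_0$ is a fixed point of Lloyd's algorithm, and $\cost_{\bC}(S_0)\geq\cost_{\bC_0}(S_0)$ for $\bC$ near $\bC_0$. By continuity, we also have $\cost_{\bC}(S)\geq\cost_{\bC}(S_0)-\tau/2$ for $\bC$ near $\bC_0$ whenever $|S\setminus S_0|=1$.

For $\bX\in\Mcal$, put $\delta:=\sum_{j\leq n}p_j$. By \eqref{eq:marginals}, the events $|S\setminus S_0|=1$ and $|S\setminus S_0|\geq2$ have probabilities at most $\delta$ and $\delta^2/2$, respectively. Moreover, $r(\bX)\geq\delta(1-\delta)$. Thus,
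\[
 \Psi(\bX,\bC)-\cost_{\bC}(S_0)\geq\delta\Big(\tau(1-\delta)-\frac\tau2-\frac\delta2\cost_{\bC}(S_0)\Big).
\]
The right side is nonnegative near $(\bX_0,\bC_0)$, where $\delta$ is small. Hence $(\bX_0,\bC_0)$ is a local minimizer.
\end{proof}

\section{A Riemannian Descent Algorithm}
In this section, we describe a simple method that finds an $\epsilon$-SOC point of problem \eqref{eq:model} and bound its number of iterations. The update of $\bX$ uses the standard combination of gradient steps and negative curvature steps \cite{boumal}.

\subsection{Proposed Algorithm}
We first describe the update of $\bC$. Given $(\bX,\bC)$, let $w_{ij}$ be the probability that $j$ is the first element of the random set $S$ in the ordering used for sample $i$ in \eqref{eq:closed}. This is the difference of two consecutive determinants in \eqref{eq:closed}. Freezing these orderings shows that any $\bC'$, with candidates $\bz_j'$, satisfies
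\[
 \fv(\bX,\bC')\leq\sum_{i=1}^n\sum_{j=1}^Nw_{ij}\norm{\ba_i-\bz_j'}^2,
\]
with equality at $\bC'=\bC$. We minimize the right side by setting
\begin{equation}\label{eq:center}
 \bc_l\leftarrow\frac{\sum_iw_{i,n+l}\,\ba_i}{\sum_iw_{i,n+l}},\qquad l\in[K],
\end{equation}
and we keep $\bc_l$ unchanged if the denominator vanishes. This update does not increase $\Psi$, and it keeps the movable centers in the convex hull of the samples.

For the update of $\bX$, set $M:=\Gamma+K\tau$ and $L_\Psi:=64K^{3/2}M$. The gradient of $\Psi$ in $\bX$ is horizontal by orthogonal invariance. The complete method is stated in Algorithm~\ref{alg:descent}.

\begin{algorithm}[t]
\caption{Riemannian descent for problem \eqref{eq:model}}
\label{alg:descent}
\begin{algorithmic}[1]
\STATE Input $\tau>0$, $\epsilon\in(0,\tau]$, any $\bX\in\Mcal$, and any $\bc_1,\ldots,\bc_K$ in the convex hull of the samples.
\LOOP
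 \STATE Update $\bC$ by \eqref{eq:center}.
 \IF{$\norm{\grad\Psi}>\epsilon$}
  \STATE Set $\bxi=-\grad\Psi/\norm{\grad\Psi}$.
 \ELSIF{some unit horizontal $\bxi$ has $\ip{\bxi}{\Hess\Psi[\bxi]}<-\epsilon$}
  \STATE Take such a $\bxi$, with its sign chosen so that $\ip{\grad\Psi}{\bxi}\leq0$.
 \ELSE
  \STATE Stop and return the centers $\{\bz_j\mid p_j>1/2\}$.
 \ENDIF
 \STATE Update $\bX\leftarrow\Exp_{\bX}\big((\epsilon/L_\Psi)\bxi\big)$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Convergence Analysis}

\begin{theorem}[Iteration complexity]\label{thm:complexity}
Algorithm~\ref{alg:descent} stops at an $\epsilon$-SOC point after at most $3ML_\Psi^2\epsilon^{-3}$ updates of $\bX$. With $\epsilon=\epsilon_0$, this number is polynomial in $n$ and $\Gamma/\tau$, and the algorithm returns $K$ centers of cost at most $14\,\OPT+39K\tau$.
\end{theorem}

\begin{proof}
The movable centers stay in the convex hull of the samples, so $0\leq\Psi(\cdot,\bC)\leq M$ on $\Mcal$. Let $\bxi$ be a unit horizontal direction with singular values $\sigma_l$, and let $\varphi$ be as in Definition~\ref{def:soc}. By \eqref{eq:geodesic} and the multilinearity of the determinant in its columns, the term $\fv$ in $\varphi$ is a finite trigonometric sum with frequencies at most $2\sum_l\sigma_l\leq2\sqrt K$. The term $r$ has frequencies at most $4$.

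Bernstein's inequality \cite[Chapter~11]{boas} states that a finite trigonometric sum $\varphi$ with frequencies at most $\omega$ satisfies $\sup_{\R}|\varphi'|\leq\omega\sup_{\R}|\varphi|$. Applying it repeatedly with $\omega=4\sqrt K$ gives $|\varphi''|\leq L_\Psi$ and $|\varphi'''|\leq L_\Psi$ on $\R$.

Let $t=\epsilon/L_\Psi\leq1$. By Taylor's theorem, a gradient step lowers $\Psi$ by at least $\epsilon t-L_\Psi t^2/2=\epsilon^2/(2L_\Psi)$. A negative curvature step lowers it by at least $\epsilon t^2/2-L_\Psi t^3/6=\epsilon^3/(3L_\Psi^2)$, which is the smaller of the two amounts. Since $\Psi$ lies in $[0,M]$ and never increases, the bound on the number of updates follows. The stopping test is Definition~\ref{def:soc}, and the last claim is Theorem~\ref{thm:landscape}(b).
\end{proof}

A purely multiplicative guarantee does not require knowing $\OPT$. Suppose that $\OPT>0$. Choose $K+1$ samples by farthest-point traversal \cite{gonzalez}, and let $D$ be the squared distance from the last of them to the nearest of the first $K$. Every sample is within squared distance $D$ of one of the first $K$, so $\OPT\leq nD$. The chosen samples have pairwise squared distances at least $D$, and two of them share an optimal cluster, so $\OPT\geq D/2$. For $\nu\in(0,1]$, set
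\[
 \tau=\frac{\nu D}{78K}.
\]
Then $39K\tau\leq\nu\,\OPT$. Hence every local minimizer of \eqref{eq:model} is a $(14+\nu)$-approximation. Algorithm~\ref{alg:descent} with $\epsilon=\epsilon_0$ finds such an approximation in a number of iterations polynomial in $n$, $1/\nu$, and $\max_{i,j}\norm{\ba_i-\ba_j}^2/\OPT$.

In summary, K-means has a Riemannian formulation that is exact for every $\tau>0$ and whose second-order critical points all cost at most $14\,\OPT+26K\tau$, on every dataset. The best possible factor for this formulation lies between $12$ and $14$, and its exact value remains open. Our iteration bound is a worst-case estimate, and we have not tested the method numerically.

\end{document}
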